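\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools,times}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\tn}[2]{\langle\!\langle #1\rangle\!\rangle_{#2}}

\title{\LARGE\bf Short Windows Suffice: Minimax Learning of\\ Continuous POMDPs without Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax accuracy exponent for learning discounted partially observable Markov decision processes (POMDPs) from one trajectory, when states, actions and observations may all be continuous. The hidden chain is assumed to mix under random actions and to have transition densities bounded in $L^2$. We assume no observability, no finite rank and no regularity in the hidden state. If the model is $\sigma_A$-H\"older in $d_A$-dimensional actions and $\sigma_O$-H\"older in $d_O$-dimensional observations, then $\epsilon^{-2-\max\{d_A/\sigma_A,\,d_O/\sigma_O\}+o(1)}$ steps are necessary and sufficient for an $\epsilon$-optimal policy. This is the rate of a problem with no hidden dynamics. For finitely many actions and observations our algorithm runs in polynomial time, and we also find the exact second-order term of the sample complexity. The main tool is an inequality showing that windows of length $O(\log(1/\epsilon)/\log\log(1/\epsilon))$, far shorter than the memory of the system, determine the value of every policy.
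\end{abstract}

\section{Introduction}

A partially observable Markov decision process (POMDP) describes a controller that sees its system only through a noisy sensor. In physical applications the state, the control input and the sensor reading are typically continuous. The dynamics are unknown, and the data often come from one uninterrupted run. We ask how long that run must be.

Without structure, the cost of learning is exponential in the horizon~\cite{kal}. Better guarantees usually rest on an observability condition, under which observations identify the distribution of the hidden state~\cite{jin,omle,gmr}. Finite-window methods can avoid this condition. They treat the last $m$ observations and actions as the state of a \emph{superstate} Markov decision process (MDP), which is accurate if the filter forgets its past~\cite{ky,cayci}.

Our starting point is the work of Jordan and Kamgarpour~\cite{jk}. For tabular POMDPs with positive kernels, they estimate the superstate MDP from one trajectory of random actions, at rate $\epsilon^{-2}$ for fixed $m$. Competing with the optimal policy requires $m$ of order $\log(1/\epsilon)$. Since the cost is exponential in $m$, their overall bound is $\epsilon^{-2-\eta}$, with an excess exponent $\eta$ that is large when forgetting is slow. They ask whether partial observability must cost more than the fully observed rate, and they leave continuous spaces open.

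For continuous spaces the gap is much wider. Quantizing observations and actions and then forming windows~\cite{kby} produces $\exp(\Theta(\log^2(1/\epsilon)))$ superstates, so estimating their transitions one by one is not even polynomial. Tan and Xu~\cite{tx} treat mixing POMDPs with continuous states, but with finite actions and a bound that depends on the covering number of a given model class. On the negative side, Hu and Wager~\cite{hw} show that under mixing and overlap alone, off-policy evaluation is polynomially slower than the parametric rate.

We show that the learner need not estimate windows as long as those its policy uses. If transition densities are bounded in $L^2$, the statistics of long windows can be computed stably from those of much shorter ones. Every cost that is exponential in the window length then becomes $\epsilon^{-o(1)}$.

\noindent\textbf{Contributions.}
\begin{enumerate}
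\item We prove that windows of length $n$ control all longer windows up to an error $n^{-\Omega(n)}$, on any hidden state space and with no condition number, see Proposition~\ref{prop:ext}.
\item We obtain the minimax exponent for POMDPs with continuous states, actions and observations, see Theorem~\ref{thm:main}. We know of no earlier polynomial bound for this class.
\item For finite actions and observations, a linear program attains $\epsilon^{-2-o(1)}$ in polynomial time. We also identify the optimal $o(1)$ term, including its constant, see Theorem~\ref{thm:sharp}.
\item Under two-sided mixing, we learn finite-window policies at the minimax exponent, uniformly in the discount factor, see Corollary~\ref{cor:window}.
\end{enumerate}

\noindent\textbf{Related techniques.} It is classical that an $S$-state process is determined by its windows of length $2S-1$~\cite{paz}. Spectral methods make such statements quantitative using a lower bound on singular values~\cite{hkz}. Our extrapolation argument instead borrows from the superlinear convergence of Krylov methods for compact operators~\cite{moret} and from the eluder dimension~\cite{rvr}. Histories are represented by combinations of basis histories in~\cite{mkkz,lm}, and~\cite{gls} finds such coefficients by linear programming. These three works assume low rank and query access to arbitrary histories. We also use Smolyak's sparse grids~\cite{bg} and Yatracos' minimum distance estimate~\cite{yat}.

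\section{Preliminaries}

\noindent\textbf{Notation.} The $\sigma$-H\"older norm of a map from $[0,1]^d$ to a Banach space is the least number that bounds its partial derivatives of order at most $k=\lceil\sigma\rceil-1$ and the $(\sigma-k)$-H\"older constants of those of order $k$. A finite set is assigned $d=0$ and $\sigma=1$, and the H\"older norm on it is the supremum norm. Finite sets and cubes carry their uniform probability measure. We write $\log^+x=\max\{0,\log x\}$.

\subsection{Problem Formulation}

\noindent\textbf{POMDP.} The state space $\cS$ of a POMDP $\cP$ is a standard Borel space with a probability measure $\nu$. The action space $\cA$ is either $[0,1]^{d_A}$ or a finite set with at least two elements. The same holds for the observation space $\cO$, with dimension $d_O$. Initially $s_1\sim\mu$. At time $t$ the observation $o_t$ has density $q(\cdot\mid s_t)$, the agent selects $a_t$ and earns $r(o_t,a_t)\in[-1,1]$, and $s_{t+1}$ has $\nu$-density $p(\cdot\mid s_t,a_t)$. Both densities are jointly measurable. The learner knows $r$, but not $\cS,\nu,\mu,p$ or $q$.

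\textbf{Policies.} A policy $\pi$ may depend on the entire history. For $\gamma\in(0,1)$, let
\[
V(\pi)=\E_\pi\sum_{t\ge1}\gamma^{t-1}r(o_t,a_t),\qquad V^\star=\sup_\pi V(\pi).
\]
We call $\pi$ \emph{$\epsilon$-optimal} if $V^\star-V(\pi)\le\epsilon$.

\subsection{Window Representation of a POMDP}

\noindent\textbf{Words.} Cut each of $\cA,\cO$ that is a cube into cells of side $h$. In the \emph{quantized} POMDP, the agent sees the cell of the observation, plays centers of action cells, and earns $r$ evaluated at the centers. Finite spaces are left unchanged. Let $A$ and $O$ be the resulting numbers of actions and observations, and let $\cZ$ be the set of \emph{letters} $z=(o,a)$. We write $\cZ^{<n}$ for the words of length less than $n$, including the empty word $\varnothing$. For a word $w$, let $f(w)$ be the probability of its observations when its actions are played from $s_1\sim\mu$.

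\textbf{Tree norm.} For a deterministic policy $\pi$ of the quantized POMDP, write $w\in\pi$ if every action in $w$ is the one that $\pi$ prescribes. The value of $\pi$ in that POMDP is
\begin{equation}\label{eq:value}
\sum_{w\in\pi,\ w\neq\varnothing}\gamma^{|w|-1}f(w)\,r(\text{last letter of }w).
\end{equation}
Fix a weight $\lambda\in(0,1)$ and put $H=1/(1-\lambda)$. For a function $F$ on words and $n\le\infty$, define
\[
\tn{F}{n}=\sup_\pi\sum_{w\in\pi,\ |w|<n}\lambda^{|w|}|F(w)|.
\]
Then $\tn{F}{0}=0$ and
\begin{equation}\label{eq:rec}
\tn{F}{n}=|F(\varnothing)|+\lambda\sum_o\max_a\tn{F((o,a)\,\cdot\,)}{n-1}.
\end{equation}

\section{Model-Based Learning Algorithm}

\subsection{Approach and Challenges}

To plan from~\eqref{eq:value} we need $f$ on words of length up to $L\asymp\log(1/\epsilon)$. Algorithm~\ref{alg:main} estimates $f$ only on words of length less than $2n$, with $n=o(L)$, and computes the rest. There are two obstacles.
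\begin{enumerate}
\item \textbf{Dimension.} Even a short window has about $2n(d_A+d_O)$ coordinates. However, each action and observation enters only one factor of the likelihood. Window densities therefore have bounded mixed derivatives, which sparse grids exploit.
\item \textbf{Extrapolation.} The hidden model is infinite-dimensional and not identifiable. We must extend $f$ without recovering that model, and without amplifying the error at each of $L$ steps.
\end{enumerate}

\subsection{Sampling \& Estimation Phase}

Play independent uniform actions. Record $N$ windows $X^1,\dots,X^N$ of $2n$ steps, each preceded by a gap of $g$ steps. The trajectory has length $T=N(2n+g)$.

On a cube with smoothness order $\sigma$, let $\mathsf P_\ell$ be the orthogonal projection onto piecewise polynomials of degree less than $\lceil\sigma\rceil$ on the grid of side $2^{-\lceil\ell/\sigma\rceil}$. On a finite set, let $\mathsf P_\ell$ be the identity. Put $\Delta_0=\mathsf P_0$ and $\Delta_\ell=\mathsf P_\ell-\mathsf P_{\ell-1}$, and identify these operators with their integral kernels. For $x=(o_1,a_1,\dots,o_t,a_t)$, let
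\[
\mathsf K_t(x,x')=\sum_{\ell_1+\dots+\ell_{2t}\le J}\ \prod_{j=1}^{2t}\Delta_{\ell_j}(x_j,x'_j).
\]
Set $\hat f(\varnothing)=1$. For a word $w$ of length $1\le t<2n$, set
\begin{equation}\label{eq:fhat}
\hat f(w)=\frac1N\sum_{i=1}^N\int_w\mathsf K_t(x,X^i_{1:t})\,do_1\cdots do_t .
\end{equation}
Here $\int_w$ integrates over the observation cells of $w$, with the actions fixed to those of $w$. For finite spaces, $\hat f(w)$ is simply $A^t$ times the empirical frequency of $w$.

\subsection{Extrapolation \& Planning Phases}

We represent each long word by a signed combination of short ones. For $c\in\mathbb R^{\cZ^{<n}}$ and $|y|\le n$, write
\[
|c|=\sum_u|c_u|\,O^{-|u|},\qquad \hat f_c(y)=\sum_uc_u\hat f(uy).
\]
The unknowns are vectors $c^w$ for $w\in\cZ^{<L}$, where $c^\varnothing$ is fixed to be the indicator of $\varnothing$. Their inconsistency is measured by $R(\varnothing)=0$ and
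\[
R(wz)=\tn{y\mapsto \hat f_{c^w}(zy)-\hat f_{c^{wz}}(y)}{n}.
\]
With $\mathsf R=\tn{R}{L}$ and $\mathsf C=\tn{w\mapsto|c^w|}{L}$, we solve
\begin{equation}\label{eq:lp}
\text{minimize}\quad \mathsf R+\xi\,\mathsf C,
\end{equation}
and set $\tilde f(w)=\hat f_{c^w}(\varnothing)$. By~\eqref{eq:rec}, this is a linear program of size polynomial in $|\cZ|^{L+n}$.

\begin{algorithm}
\caption{Learning from Short Windows}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} parameters $h,n,J,N,g,L,\lambda,\xi$.
\STATE Play uniform actions for $T=N(2n+g)$ steps, and compute $\hat f$ on $\cZ^{<2n}$ by~\eqref{eq:fhat}.
\STATE Solve~\eqref{eq:lp} to obtain $\tilde f$ on $\cZ^{<L}$.
\STATE \label{ln:plan} By backward induction, find $\hat\pi$ maximizing~\eqref{eq:value}, with $\tilde f$ in place of $f$ and the sum restricted to $|w|<L$.
\STATE \textbf{Output:} $\hat\pi$, continued arbitrarily from time $L$ on.
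\end{algorithmic}
\end{algorithm}

\subsection{Assumptions \& Guarantees}

Fix $\kappa\in(0,1/2]$, $B>1$ and smoothness orders $\sigma_A,\sigma_O>0$.

\begin{assumption}\label{ass:mix}
Under independent uniform actions, the law of $s_{t+1}$ given any $s_1$ is within total variation distance $(1-\kappa)^t$ of $\mu$.
\end{assumption}

Thus policies are evaluated from the equilibrium in which exploration leaves the system. Some link of this kind is needed, because one trajectory contains only one draw from the initial law.

\begin{assumption}\label{ass:reg}
For every $s\in\cS$, the map $a\mapsto p(\cdot\mid s,a)\in L^2(\nu)$ has $\sigma_A$-H\"older norm at most $B$, and $o\mapsto q(o\mid s)$ has $\sigma_O$-H\"older norm at most $B$. The reward is $B$-Lipschitz in its continuous arguments.
\end{assumption}

No regularity in the current or the next state is required. Every tabular POMDP satisfies Assumption~\ref{ass:reg} with $\nu$ uniform and $B=\max\{|\cS|^{1/2},|\cO|\}$. For a continuous example, let $s_{t+1}=F(s_t,a_t)+\mathcal N(0,I_d)$ and $\nu=\mathcal N(0,I_d)$. Then $\|p(\cdot\mid s,a)\|_2^2=\exp(|F(s,a)|^2)$. The condition on $p$ holds, with $B$ independent of $d$, for every measurable $F$ such that $F(s,\cdot)$ has bounded Euclidean H\"older norm.

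Let $T^\star(\epsilon)$ be the least $T$ for which some learner, using one trajectory of length $T$, outputs an $\epsilon$-optimal policy with probability at least $2/3$ in every POMDP satisfying both assumptions. This learner may choose its actions adaptively. All asymptotics are for $\epsilon\to0$. Constants, denoted $C$, and $o(1)$ terms may depend on $\cA,\cO,\sigma_A,\sigma_O,B,\kappa,\gamma$ and $\lambda$, but not on $\cS$ or $h$. Define
\[
\eta^\star=\max\{d_A/\sigma_A,\ d_O/\sigma_O\},\qquad
n_\epsilon=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:mix} and~\ref{ass:reg} hold, and let $\delta\in(0,1/3]$. With the parameters of Section~\ref{sec:plan}, which satisfy $n\le Cn_\epsilon$ and
\[
T\le\epsilon^{-2-\eta^\star-o(1)}\log^2(1/\delta),
\]
Algorithm~\ref{alg:main} outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. If $\cA$ and $\cO$ are finite, it runs in time polynomial in $1/\epsilon$ and $\log(1/\delta)$. Conversely,
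\[
T^\star(\epsilon)\ge C^{-1}\epsilon^{-2-\eta^\star}.
\]
\end{theorem}

For finite spaces $\eta^\star=0$, and the next result gives the remaining price of partial observability.

\begin{theorem}\label{thm:sharp}
If $\cA$ and $\cO$ are finite, then
\[
T^\star(\epsilon)=\epsilon^{-2}\exp\Big(\big(2\log^+(\gamma^2A)+o(1)\big)\,n_\epsilon\Big),
\]
and this is attained with uniform actions.
\end{theorem}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item The exponents $2+d_A/\sigma_A$ and $2+d_O/\sigma_O$ are those of continuum-armed bandits~\cite{klein} and nonparametric classification~\cite{yang}. In the exponent, the POMDP is no harder than the harder of these one-step problems. The hidden dimension, the mixing rate and the discount do not enter, and adaptive exploration does not help.
\item By Theorem~\ref{thm:sharp}, the factor $\epsilon^{-o(1)}$ cannot be replaced by a power of $\log(1/\epsilon)$ when $\gamma^2A>1$.
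\item These results concern the dependence on $\epsilon$. The hidden constants can be very large in $B$ and $1/(1-\gamma)$, and the degree of the polynomial running time depends on $A$, $O$ and $\gamma$. For continuous actions or observations, the program~\eqref{eq:lp} has quasi-polynomial size. The estimator used for Theorem~\ref{thm:sharp} is not claimed to be efficient.
\end{enumerate}

Under the standard two-sided mixing condition of filtering theory, the dependence on $1/(1-\gamma)$ is polynomial. This condition covers all tabular models with positive transitions, and the resulting bound has no counterpart of the excess exponent $\eta$ of~\cite{jk}.

\begin{corollary}\label{cor:window}
In addition to Assumptions~\ref{ass:mix} and~\ref{ass:reg}, suppose $\kappa\le p\le1/\kappa$. Let $\zeta>0$ and $\bar\epsilon=(1-\gamma)^2\epsilon$. Replace Line~\ref{ln:plan} by solving the superstate MDP defined by $\tilde f$ in Section~\ref{sec:plan}. Then
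\[
T\le C_\zeta\,\bar\epsilon^{\,-2-\eta^\star-\zeta}\log^2(1/\delta)
\]
steps yield, with probability at least $1-\delta$, an $\epsilon$-optimal policy with window length at most $C_\zeta\log(1/\bar\epsilon)$. The constant $C_\zeta$ does not depend on $\gamma$.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}

We first prove the extrapolation inequality. We then bound the errors of $\hat f$, $\tilde f$ and $\hat\pi$, and finish with the lower bound. Put
\[
\sigma_0=\min\{\sigma_A,\sigma_O,1\},\qquad D=2+(d_A+d_O)/\sigma_0 .
\]

\subsection{Extrapolation from Short Windows}

Let $\mathbb O(o\mid s)$ be the probability of the cell $o$ in state $s$. Letters act on $v\in L^2(\nu)$ from the right by
\[
(vM_{o,a})(s')=\int v(s)\,\mathbb O(o\mid s)\,p(s'\mid s,a)\,\nu(ds),
\]
and $M_w$ denotes the product along $w$. We use the norm and seminorm
\[
\|v\|=\max\{\|v\|_1,\|v\|_2/B\},\quad [v]=\sum_o\max_a\|vM_{o,a}\| .
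\]
Note that $\|v\|\le\|v\|_2\le B\|v\|$. Minkowski's inequality gives $\|vM_{o,a}\|\le\int|v|\,\mathbb O(o\mid\cdot)\,d\nu$, and hence
\begin{equation}\label{eq:contr}
[v]\le\|v\| .
\end{equation}
By Assumption~\ref{ass:mix}, $\mu$ is stationary, so it is a mixture of transition laws. Identifying $\mu$ with its density, we get $\|\mu\|=1$. The vectors $x_w=\mu M_w$ then satisfy
\begin{equation}\label{eq:xw}
\|x_w\|=\int x_w\,d\nu=f(w)\le(B/O)^{|w|}.
\end{equation}

The following lemma limits how often a sequence of vectors can produce something new that survives one transition. It is proved in the appendix.

\begin{lemma}\label{lem:elu}
Let $\theta\in(0,1)$. Suppose $v_1,\dots,v_k$ satisfy $\|v_i\|\le1$ and
\[
\Big[v_i-\sum_{j<i}c_jv_j\Big]>\theta\quad\text{for all $i$ and all }|c_j|\le1 .
\]
Then $k\le K(\theta)\coloneqq C\theta^{-D}\log(2/\theta)$.
\end{lemma}

\begin{proposition}\label{prop:ext}
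There is a sequence $\omega_n=n^{-(1/D-o(1))n}$, independent of $h$, such that the following holds in every POMDP satisfying Assumption~\ref{ass:reg}. Let $\phi\le\|\cdot\|$ be a seminorm on $L^2(\nu)$, and let $\Phi_n(v)=\tn{w\mapsto\phi(vM_w)}{n}$. Then for all $v$ and $n$,
\[
\Phi_\infty(v)\le2\,\Phi_n(v)+\omega_n\|v\| .
\]
\end{proposition}

\begin{proof}
We propagate $v$ along the tree of observations and, whenever possible, subtract earlier vectors so that the remainder shrinks by a factor $\theta$. Lemma~\ref{lem:elu} shows that this is possible at almost every step. We subtract only vectors that are many steps old, so that the weight $\lambda$ makes the effect on $\Phi_\infty$ negligible.

Each $\Phi_k$ is a seminorm, and $\Phi_k\le\Phi_{k+1}\le H\|\cdot\|$ by~\eqref{eq:contr}. By~\eqref{eq:rec}, for $1\le k\le\infty$,
\begin{equation}\label{eq:bell}
\Phi_k(v)=\phi(v)+\lambda\sum_o\max_a\Phi_{k-1}(vM_{o,a}).
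\end{equation}
Fix $\theta\in(0,1)$, let $G=\lceil H\log(5n)\rceil$, and let $\mathcal J_i=\{0\le j<i: j\equiv i \bmod G\}$. Since $\lambda^G\le1/(5n)$,
\begin{equation}\label{eq:delay}
\sum_{j\in\mathcal J_i}\lambda^{i-j}\le\frac1{4n}.
\end{equation}

\underline{Construction:} The nodes $y$ are observation sequences of length at most $n$, and $y_j$ denotes the ancestor of $y$ at depth $j$. Start with $v_\varnothing=v$. Write $\hat v_y=v_y/\|v_y\|$, with $\hat v_y=0$ if $v_y=0$. A node $y$ at depth $i<n$ is \emph{good} if there are $|c_j|\le1$ with
\[
\Big[\hat v_y-\sum_{j\in\mathcal J_i}c_j\hat v_{y_j}\Big]\le\theta .
\]
In that case put $\tilde v_y=v_y-\|v_y\|\sum_{j\in\mathcal J_i}c_j\hat v_{y_j}$. Otherwise $y$ is \emph{bad} and $\tilde v_y=v_y$. For each $o$, set $v_{yo}=\tilde v_yM_{o,a}$, where $a$ maximizes $\Phi_\infty(\tilde v_yM_{o,a})$.

\underline{Decay:} By construction and~\eqref{eq:contr},
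\begin{equation}\label{eq:mass}
\sum_o\|v_{yo}\|\le[\tilde v_y]\le
\begin{cases}\theta\|v_y\|,&y\text{ good},\\ \|v_y\|,&y\text{ bad}.\end{cases}
\end{equation}
On any path, the bad nodes whose depths lie in one residue class modulo $G$ give a sequence as in Lemma~\ref{lem:elu}. Every leaf therefore has at least $n-GK(\theta)$ good ancestors. Weight $\|v_y\|$ by $\theta^{-1}$ for each good proper ancestor of $y$. By~\eqref{eq:mass}, the weighted sum over a level does not increase with depth. Thus
\begin{equation}\label{eq:decay}
\sum_{|y|=n}\|v_y\|\le\theta^{\,n-GK(\theta)}\|v\| .
\end{equation}

\underline{Size of the corrections:} By~\eqref{eq:mass}, the descendants of a node $y'$ at any fixed depth have total norm at most $\|v_{y'}\|$. So for every seminorm $\Psi$,
\begin{equation}\label{eq:corr}
\begin{aligned}
\sum_{|y|=i}\Psi(v_y-\tilde v_y)&\le\sum_{j\in\mathcal J_i}\sum_{|y|=i}\|v_y\|\,\Psi(\hat v_{y_j})\\
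&\le\sum_{j\in\mathcal J_i}\sum_{|y'|=j}\Psi(v_{y'}).
\end{aligned}
\end{equation}

\underline{Comparison with $\Phi_\infty$:} Let $U_i$, $\tilde U_i$ and $E_i$ be $\lambda^i$ times the sum over $|y|=i$ of $\Phi_\infty(v_y)$, $\Phi_\infty(\tilde v_y)$ and $\phi(\tilde v_y)$, respectively. The choice of actions, together with \eqref{eq:bell}, \eqref{eq:delay} and~\eqref{eq:corr}, gives
\[
\tilde U_i=E_i+U_{i+1},\qquad|\tilde U_i-U_i|\le\frac1{4n}\max_{j\le i}U_j .
\]
By induction, $U_i\le(1+\frac1{4n})^iU_0\le\frac43U_0$ for $i\le n$. Telescoping yields
\begin{align*}
U_0&=\sum_{i<n}(U_i-\tilde U_i)+\sum_{i<n}E_i+U_n\\
&\le\frac13U_0+\sum_{i<n}E_i+U_n .
\end{align*}

\underline{Comparison with $\Phi_n$:} Define $U_i'$ and $\tilde U_i'$ in the same way, with $\Phi_{n-i}$ in place of $\Phi_\infty$. Using $\Phi_{n-i}\le\Phi_{n-j}$ for $j\le i$, the same three relations give
\[
E_i+U'_{i+1}\le\tilde U'_i\le U'_i+\frac1{4n}\max_{j\le i}U'_j .
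\]
Again $U_i'\le\frac43U_0'$, and summing gives $\sum_{i<n}E_i\le\frac43U_0'$.

Now $U_0=\Phi_\infty(v)$ and $U_0'=\Phi_n(v)$. Bounding $U_n$ by~\eqref{eq:decay}, we obtain the claim with $\omega_n=\frac32H\theta^{\,n-GK(\theta)}$. For large $n$, take $\theta=(n^{-1}\log^3n)^{1/D}$. Then $GK(\theta)\le Cn/\log n$, which gives the stated rate. For the remaining $n$, take $\omega_n=H$.
\end{proof}

\subsection{Model Estimation Guarantee}

The error on short windows is bounded by a sparse-grid calculation, given in the appendix.

\begin{lemma}\label{lem:est}
Let $J\ge8n$, $N\ge2^{(2+\eta^\star)J}\log(4|\cZ|^{2n}/\delta)$ and $g\ge\kappa^{-1}\log(2N/\delta)$. If $\xi\ge C^n\binom{J+4n}{4n}2^{-J}$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:est}
|\hat f(w)-f(w)|\le\xi\,O^{-|w|}\quad\text{for all }w\in\cZ^{<2n}.
\end{equation}
\end{lemma}

The linear program carries this accuracy to words of every length.

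\begin{proposition}\label{prop:lp}
If~\eqref{eq:est} holds and $B^n\omega_n\le\xi$, then for every $L$,
\[
\tn{\tilde f-f}{L}\le126\,H^3\xi .
\]
\end{proposition}

\begin{proof}
We apply Proposition~\ref{prop:ext} twice: to show that any solution with small objective is accurate, and to show that such a solution exists.

Let $x_c=\sum_uc_ux_u$, and define $f_c$ from $f$ as $\hat f_c$ is defined from $\hat f$. By~\eqref{eq:xw} and~\eqref{eq:est},
\[
\|x_c\|\le B^n|c|,\qquad|\hat f_c(y)-f_c(y)|\le\xi|c|\,O^{-|y|}.
\]
For any feasible family $(c^w)$, put $e_w=x_w-x_{c^w}$, so that $e_\varnothing=0$. Put $d_\varnothing=0$ and
\begin{equation}\label{eq:defect}
d_{wz}=x_{c^w}M_z-x_{c^{wz}}=e_{wz}-e_wM_z .
\end{equation}
Let $\phi(v)=|\int v\,d\nu|$. Since $\int d_{wz}M_y\,d\nu=f_{c^w}(zy)-f_{c^{wz}}(y)$,
\[
|R(wz)-\Phi_n(d_{wz})|\le H\xi\big(|c^w|/O+|c^{wz}|\big).
\]
Each $w\in\pi$ has $O$ one-letter extensions in $\pi$. Taking tree norms in $w$ therefore gives
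\begin{equation}\label{eq:RC}
\big|\mathsf R-\tn{\Phi_n(d_w)}{L}\big|\le2H\xi\,\mathsf C .
\end{equation}
Moreover, \eqref{eq:contr} and~\eqref{eq:defect} imply
\begin{equation}\label{eq:dnorm}
\tn{\|d_w\|}{L}\le2\min\big\{B^n\mathsf C,\ \tn{\|e_w\|}{L}\big\}.
\end{equation}

\underline{Accuracy:} By~\eqref{eq:defect}, $e_w=\sum_{w=w'y}d_{w'}M_y$. For a fixed policy, summing first over the continuations $y$ of each $w'$ shows that $\tn{\phi(e_w)}{L}\le\tn{\Phi_\infty(d_w)}{L}$. Also $|\tilde f(w)-f(w)|\le\xi|c^w|+\phi(e_w)$. Proposition~\ref{prop:ext}, \eqref{eq:RC} and~\eqref{eq:dnorm} now give
\begin{align*}
\tn{\tilde f-f}{L}&\le\xi\mathsf C+2(\mathsf R+2H\xi\mathsf C)+2\omega_nB^n\mathsf C\\
&\le7H(\mathsf R+\xi\mathsf C).
\end{align*}

\underline{Existence:} The function
\[
\psi(v)=\min_c\big\{\|v-x_c\|+\xi|c|\big\}
\]
is a seminorm bounded by $\|\cdot\|$, and $\psi(x_u)\le\xi O^{-|u|}$ for $|u|<n$. Proposition~\ref{prop:ext}, applied to $\psi$ and $v=\mu$, gives
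\[
\tn{\psi(x_w)}{\infty}\le2H\xi+\omega_n\le3H\xi .
\]
For $w\ne\varnothing$, let $c^w$ attain the minimum in $\psi(x_w)$. Then $\xi\mathsf C\le4H\xi$ and $\tn{\|e_w\|}{L}\le3H\xi$. By \eqref{eq:RC}, \eqref{eq:dnorm} and $\Phi_n\le H\|\cdot\|$, we get $\mathsf R\le14H^2\xi$. The optimum of~\eqref{eq:lp} is thus at most $18H^2\xi$, and the claim follows.
\end{proof}

\subsection{Guarantee for Planning}\label{sec:plan}

Given a small $\xi$ and a mesh $h\ge\xi^{C}$, choose $n=\lceil2Dn_\xi\rceil$. Then $B^n\omega_n=\xi^{2-o(1)}\le\xi$. Let $J,N,g$ be the least integers allowed by Lemma~\ref{lem:est}. Since $n=o(\log(1/\xi))$, we have $C^n\binom{J+4n}{4n}=\xi^{-o(1)}$ whenever $J\asymp\log(1/\xi)$. Hence $2^J\le\xi^{-1-o(1)}$. So a trajectory of length
\begin{equation}\label{eq:T}
T\le\xi^{-2-\eta^\star-o(1)}\log^2(1/\delta)
\end{equation}
gives the conclusion of Proposition~\ref{prop:lp} with probability at least $1-\delta$. Nothing so far depends on $\gamma$.

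Quantization adds at most $Ch^{\sigma_0}/(1-\gamma)^2$ to the suboptimality of a policy, with $C$ independent of $\gamma$. To see this, modify $\cP$ by averaging $q$ over each cell, and by rounding the action in $p$ and both arguments of $r$ to cell centers. The kernels change by at most $Ch^{\sigma_0}$ in total variation, and so do the rewards in absolute value. By coupling, every value changes by at most $Ch^{\sigma_0}/(1-\gamma)^2$. In the modified model, the position of an observation within its cell is independent noise. Its optimal value is therefore that of the quantized POMDP.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $\lambda=\gamma$. For every policy, the objective in Line~\ref{ln:plan} differs from~\eqref{eq:value} by at most $\gamma^{-1}\tn{\tilde f-f}{L}+H\gamma^{L-1}$. Therefore
\[
V^\star-V(\hat\pi)\le252\,\gamma^{-1}H^3\xi+2H\gamma^{L-1}+CH^2h^{\sigma_0}.
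\]
Choose $\xi\asymp\epsilon$, $L\asymp\log(1/\epsilon)$ and $h^{\sigma_0}\asymp\epsilon$ so that each term is at most $\epsilon/3$, and apply~\eqref{eq:T}. For finite spaces, $|\cZ|^{L+n}$ is polynomial in $1/\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Fix a window length $m$ and an action $a_0$, and let $L=m+2$. For $|w|\le m$, let $P(o\mid w)=f(w(o,a_0))/f(w)$ whenever $f(w)>0$. Let $\tilde P(o\mid w)$ be proportional to the positive part of $\tilde f(w(o,a_0))$, or uniform if all these parts vanish. Then
\begin{equation}\label{eq:norm}
f(w)\|\tilde P(\cdot\mid w)-P(\cdot\mid w)\|_1\le2\sum_o|(\tilde f-f)(w(o,a_0))| .
\end{equation}
A superstate consists of the last $m$ letters (all letters, at early times) and the current observation. In the superstate MDP, each observation is drawn from $\tilde P$ given the preceding window.

Run any deterministic policy in the quantized POMDP, and let $w$ be the window preceding $o_t$. If $t\le m+1$, then $w$ has probability $f(w)$ and $P(\cdot\mid w)$ is the true law of $o_t$. If $t>m+1$, then given the earlier history, the state at the start of the window has density at most $1/\kappa\le\kappa^{-2}\mu$. So $w$ has conditional probability at most $\kappa^{-2}f(w)$.

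Next we use the usual forgetting argument~\cite{cmr}. Given $w$, the hidden states form a Markov chain with kernels proportional to $p(s'\mid s,a)\,l(s')\,\nu(ds')$, where $l$ is the likelihood of the remaining observations in $w$. These kernels do not depend on the prior, and each dominates $\kappa^2$ times a probability measure that is independent of $s$. Hence $P(\cdot\mid w)$ is within $2(1-\kappa^2)^m$ in $\ell_1$ of the law of $o_t$ given the full history.

Together with~\eqref{eq:norm}, this bounds the expected $\ell_1$ error of $\tilde P$ at every time by
\[
e=2(1-\kappa^2)^m+2\kappa^{-2}\lambda^{-m-1}\tn{\tilde f-f}{L}.
\]
Exchange the true observation laws for $\tilde P$ one time step at a time. This changes the value of any policy by at most $\sum_t\gamma^{t-1}e/(1-\gamma)$. An optimal policy of the superstate MDP thus loses at most $(2e+Ch^{\sigma_0})/(1-\gamma)^2$ in $\cP$.

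Choose $(1-\kappa^2)^m$ and $h^{\sigma_0}$ to be small multiples of $\bar\epsilon$. Let $\lambda=(1-\kappa^2)^{\zeta'}$ with $\zeta'=\zeta/(3+\eta^\star)$, and let $\xi$ be a small multiple of $\bar\epsilon^{\,1+\zeta'}$. The loss is then at most $\epsilon$, and~\eqref{eq:T} gives the bound on $T$.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

We embed the standard hard instances for bandits and classification. Fix a nonzero, smooth, $1$-Lipschitz function $r_0:\cO\to[-1,1]$ with mean zero, and let $\bar r=\int r_0^2$. If $\cO$ is a cube, let $r_0$ vanish on one half of it. Fix a smooth $\chi:\cA\to[-1,1]$ with mean zero that attains both $1$ and $-1$. Regularity requirements are void on finite sets.

In all our instances $r(o,a)=r_0(o)$, the state is a vector of signs $s=(s^1,s^2,\dots)$ of finite length, and $\mu=\nu$ is uniform. The coordinates of the next state are conditionally independent, so we specify only their means. A small constant $b>0$ ensures that Assumption~\ref{ass:reg} holds and that all transition laws are within total variation $1/4$ of $\nu$. One step then halves total variation distances, so Assumption~\ref{ass:mix} holds whenever $\nu$ is stationary.

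\begin{lemma}\label{lem:needle}
Let $0<\beta\le1/2$ and $I\ge6/(1-\gamma)^2$. Let $g_1,\dots,g_I:\cA^k\to[-1,1]$ have disjoint supports. Suppose that in $\cP_i$ the density of $o_t$ given the past is $1$ for $t\le k$, and
\[
1+\beta\,g_i(a_{t-k},\dots,a_{t-1})\,r_0(o)\quad\text{for }t>k .
\]
Suppose also that $V^\star\ge2\epsilon\coloneqq(1-\gamma)\gamma^k\beta\bar r$ in each $\cP_i$. Then a learner that is $\epsilon$-optimal with probability $2/3$ in each $\cP_i$ needs
\[
T'\coloneqq T+k+\frac1{1-\gamma}\ge\frac{(1-\gamma)^4I}{18\beta^2}.
\]
\end{lemma}

\begin{proof}
After learning, run the output $\hat\pi$ from $\mu$ until an independent time $t$, where $t-k=j\ge1$ with probability $(1-\gamma)\gamma^{j-1}$. Let $\mathcal E_i$ be the event $g_i(a_{t-k},\dots,a_{t-1})\ne0$. Let $P_i$ be the law of the whole experiment in $\cP_i$, and $P_0$ its law under independent uniform observations. In $\cP_i$,
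\[
V(\hat\pi)\le\frac{\gamma^k\beta\bar r}{1-\gamma}\,P_i(\mathcal E_i\mid\hat\pi).
\]
Success implies $V(\hat\pi)\ge\epsilon$, so $P_i(\mathcal E_i)\ge(1-\gamma)^2/3$.

Since the supports are disjoint, $\sum_iP_0(\mathcal E_i)\le1$. For the same reason, the chain rule and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$ give $\sum_i\mathrm{KL}(P_0\|P_i)\le\beta^2T'$. Averaging Pinsker's inequality over $i$, we get
\[
(1-\gamma)^2/3\le1/I+\sqrt{\beta^2T'/(2I)},
\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix a smooth function with values in $[-1,1]$, mean zero and maximum $1$, supported inside the unit cube. A \emph{bump of width $\varrho$} is a copy of it rescaled to a cube of side $\varrho$.

\underline{Continuous actions:} Let $g_1,\dots,g_I$ be $I\asymp\varrho^{-d_A}$ disjoint bumps on $\cA$. In $\cP_i$ the state is one sign, the next state has mean $b\varrho^{\sigma_A}g_i(a)$, and $q(o\mid s)=1+b\,s\,r_0(o)$. The uniform law is stationary. Lemma~\ref{lem:needle} applies with $k=1$ and $\beta=b^2\varrho^{\sigma_A}$, since always playing the maximizer of $g_i$ earns at least $\gamma\beta\bar r$. Here $\epsilon\asymp\varrho^{\sigma_A}$, so $T\ge C^{-1}\epsilon^{-2-d_A/\sigma_A}$.

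\underline{Continuous observations:} Let $g_1,\dots,g_I$ be $I\asymp\varrho^{-d_O}$ disjoint bumps on the half of $\cO$ where $r_0=0$. For $\varsigma\in\{\pm1\}^I$, put $g_\varsigma=b\varrho^{\sigma_O}\sum_i\varsigma_ig_i$. The state is $(s^1,s^2)$, the next state has means $(0,\,b s^1\chi(a))$, and
\[
q(o\mid s)=1+s^1g_\varsigma(o)+b\,s^2r_0(o).
\]
The uniform law is stationary. Given the past, $s_t^1$ is uniform and independent of $s_t^2$. So $o_t$ has density $1$ on the support of $g_\varsigma$, and the posterior mean of $s_t^1$ is $g_\varsigma(o_t)$. Consequently $o_{t+1}$ has conditional density
\[
1+b^2g_\varsigma(o_t)\chi(a_t)r_0(o).
\]
All expected rewards are maximized at once by taking $\chi(a_t)=\operatorname{sign}g_\varsigma(o_t)$. Let $\epsilon=\frac12\gamma b^2\bar r\|g_\varsigma\|_1\asymp\varrho^{\sigma_O}$. Looking at the second reward, an $\epsilon$-optimal policy must satisfy
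\[
\int g_\varsigma(o)\,\E[\chi(a_1)\mid o_1=o]\,do\ge\tfrac12\|g_\varsigma\|_1 .
\]
For a fixed policy and uniform $\varsigma$, this has probability at most $e^{-I/8}$ by Hoeffding's inequality. The same bound holds for a learner fed independent uniform observations. The divergence of the true data from such data is at most $T\varrho^{2\sigma_O}$. Applying the data processing inequality to the event above gives $T\varrho^{2\sigma_O}\ge I/12-\log2$. Hence $T\ge C^{-1}\epsilon^{-2-d_O/\sigma_O}$.

If both spaces are finite, the bound $T\ge C^{-1}\epsilon^{-2}$ is proved in Section~\ref{sec:reg}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

Here $\cA$ and $\cO$ are finite, so $D=2$. We take $\lambda=\gamma$.

\subsection{A Noisy Shift Register}\label{sec:reg}

We adapt the combination lock~\cite{kal}, keeping the conventions of Section~\ref{sec:lower}. For each code $y\in\cA^{k-1}$, let the state lie in $\{\pm1\}^k$, and put $\vartheta=b/\sqrt k$. The first coordinate of the next state has mean $\vartheta\chi(a)$, and coordinate $j+1$ has mean $\vartheta s^j\mathbf 1\{a=y_j\}$. Let $q(o\mid s)=1+b's^kr_0(o)$ with $0<b'\le b$. Then
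\[
\|p(\cdot\mid s,a)\|_2^2\le(1+\vartheta^2)^k\le e^{b^2}.
\]
For uniform $s$ and $a$, every nonempty product of coordinates of the next state has mean zero, so $\nu$ is stationary. Both assumptions therefore hold, for all $k$, once $b$ is small.

For a fixed action sequence, the signs travel through the register independently, and each is read once, at position $k$. The observations thus have the form in Lemma~\ref{lem:needle}, with $I=A^{k-1}$, $\beta=b'\vartheta^k$ and
\[
g_y(a_1,\dots,a_k)=\chi(a_1)\,\mathbf 1\{(a_2,\dots,a_k)=y\}.
\]
To bound $V^\star$, play an action with $\chi=1$, then $y$, then uniform actions. The expected reward is $\beta\bar r$ at time $k+1$, and at least $-2^{-j}\beta\bar r$ at time $k+1+j$. As $\sum_{j\ge1}(\gamma/2)^j\le\gamma$, we get $V^\star\ge(1-\gamma)\gamma^k\beta\bar r$. For $k$ large enough, Lemma~\ref{lem:needle} gives
\[
T'\ge C^{-1}(\gamma^2A)^k\epsilon^{-2},\qquad
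\epsilon=\tfrac12(1-\gamma)\bar r\,b'\big(\gamma b/\sqrt k\big)^k .
\]
Given a small $\epsilon$, the second equation can be solved for $b'\le b$ for every $k$ up to $(2-o(1))n_\epsilon$. Taking the largest such $k$ proves the lower bound when $\gamma^2A>1$. Taking $k$ constant gives $T\ge C^{-1}\epsilon^{-2}$ in all cases.

\subsection{A Matching Estimator}

Let $\xi$ be a small multiple of $\epsilon$. Consider two POMDPs in the class, with word probabilities $f$ and $f'$. Their disjoint union, with reference measure $(\nu+\nu')/2$, satisfies Assumption~\ref{ass:reg} with constant $\sqrt2B$. Apply Proposition~\ref{prop:ext} to it, with $v=\mu-\mu'$ and $\phi(v)=|\int v|$. For some $n=(2+o(1))n_\epsilon$, this gives
\begin{equation}\label{eq:two}
\tn{f-f'}{\infty}\le2\tn{f-f'}{n}+\xi .
\end{equation}
It therefore suffices to find a member of the class within $5\xi$ of $f$ in $\tn{\cdot}{n}$, and to output its optimal policy.

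\underline{A small net:} We claim that the class has a $\xi$-net $\mathcal N$ in $\tn{\cdot}{n}$ with $\log|\mathcal N|\le e^{o(n)}$. Put
\[
\alpha=\frac{\xi}{(n+1)(2BO)^n},\quad l=\big\lceil\sqrt{\log(2B/\alpha)}\,\big\rceil,\quad\tau=e^{-l}.
\]
The quadratic form $\sum_z\|vM_z\|_2^2$ on $L^2(\nu)$ has trace at most $AB^2$. Let $Q$ project orthogonally onto the span of $\mu$, the constant $1$, and the eigenvectors with eigenvalue above $\tau^2$. Its rank is at most $k_0=2+\lfloor AB^2/\tau^2\rfloor$, and $Q^\perp M_z$ has operator norm at most $\tau$, where $Q^\perp=\mathrm{Id}-Q$. For $u=z_1\cdots z_j$, the operator
\[
W_u=QM_{z_1}Q^\perp M_{z_2}\cdots Q^\perp M_{z_j}Q
\]
has norm at most $B\tau^{j-1}$, which is at most $\alpha/2$ if $j>l$. Inserting $Q+Q^\perp$ between consecutive letters gives, for $w\neq\varnothing$,
\[
f(w)=\sum_{w=u_1\cdots u_i}\langle\mu W_{u_1}\cdots W_{u_i},1\rangle,
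\]
where the sum is over all factorizations into nonempty words.

Write $\mu$, $1$ and the $W_u$ with $|u|\le l$ in an orthonormal basis of the range of $Q$, padded with zeros to dimension $k_0$. This produces at most $e^{Cl}$ numbers in $[-B,B]$. Suppose two models agree on these numbers up to $\alpha/k_0$. Then all corresponding factors above differ by at most $\alpha$ in norm, so $|f(w)-f'(w)|\le(n+1)(2B)^n\alpha$ for $|w|<n$. Hence $\tn{f-f'}{n}\le\xi$. Choose one model from each occupied cell of a grid of side $\alpha/k_0$. This proves the claim, because $l\le C\sqrt{\log(1/\epsilon)}=o(n)$.

\underline{Selection:} We follow~\cite{yat}. For each pair in $\mathcal N$, fix a functional
\[
\Lambda(F)=\sum_{w\in\pi,\ |w|<n}\pm\gamma^{|w|}F(w)
\]
that attains the tree norm of their difference. As in the proof of Lemma~\ref{lem:est}, we may treat the windows as independent and stationary, at a cost of $1/6$ in probability. Then $\Lambda(\hat f)$ is an average of independent copies of
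\[
Y=\sum_{t<n}\pm(\gamma A)^t\,\mathbf 1\{X_{1:t}\in\pi\},
\]
where the sign is that of the word $X_{1:t}$, and $\E Y=\Lambda(f)$. The $t$-th indicator has mean $A^{-t}$. Therefore $\E Y^2\le n^2\max\{1,\gamma^2A\}^n$, while $|Y|\le nA^n=\epsilon^{-o(1)}$. By Bernstein's inequality and a union bound,
\[
N=\xi^{-2}\max\{1,\gamma^2A\}^n\,e^{o(n)}
\]
windows ensure $|\Lambda(\hat f-f)|\le\xi$ for all these functionals, with probability at least $5/6$.

Select $f'\in\mathcal N$ minimizing $\max_\Lambda|\Lambda(f'-\hat f)|$. The net point nearest to $f$ scores at most $2\xi$. So $f'$ is within $4\xi$ of that point and within $5\xi$ of $f$. Since $T=N(2n+g)=Ne^{o(n)}$, Theorem~\ref{thm:sharp} follows. \hfill$\square$

\section{Conclusion}

When transition densities are bounded in $L^2$, hidden dynamics do not change the accuracy exponent of learning. One trajectory of random actions attains the rate of a bandit or classification problem, on any hidden state space and without observability. For finite actions and observations, the remaining cost is subpolynomial, and Theorem~\ref{thm:sharp} identifies it.

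Three questions remain open: the optimal dependence on $B$ and $1/(1-\gamma)$, the computational cost for continuous actions and observations, and whether an efficient algorithm attains the constant in Theorem~\ref{thm:sharp}.

\section*{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{lem:elu}]
For an unquantized pair $z=(o,a)\in\cO\times\cA$, let $\mathsf T_z$ be the operator on $L^2(\nu)$ with kernel $q(o\mid s)p(s'\mid s,a)$. By Assumption~\ref{ass:reg}, its Hilbert--Schmidt norm is at most $B^2$, and $z\mapsto\mathsf T_z$ is $\sigma_0$-H\"older in that norm. Each $M_{o,a}$ is the integral of $\mathsf T_{o',a}$ over the cell $o$, so $[v]\le\sup_z\|v\mathsf T_z\|_2$.

Let $\tau=\theta/(6B)$. Choose a set $\mathcal Y$ of at most $C\tau^{-(d_A+d_O)/\sigma_0}$ pairs such that every $\mathsf T_z$ is within $\tau$ of some $\mathsf T_{z'}$ with $z'\in\mathcal Y$. The form $\sum_{z\in\mathcal Y}\|v\mathsf T_z\|_2^2$ has trace at most $|\mathcal Y|B^4$. Let $Q$ project onto its eigenvectors with eigenvalue above $\tau^2$. The rank of $Q$ is at most $k_0=|\mathcal Y|B^4/\tau^2\le C\theta^{-D}$. Splitting $v=vQ+vQ^\perp$ gives
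\[
[v]\le B^2\|vQ\|_2+2\tau\|v\|_2\le|v|_\circ,
\]
where $|v|_\circ^2=2B^4\|vQ\|_2^2+8\tau^2\|v\|_2^2$ defines a Hilbert norm.

Let $\Gamma$ be the Gram matrix of $v_1/\theta,\dots,v_k/\theta$ in this norm. Append the $i$-th unit vector of $\mathbb R^k$ to $v_i/\theta$ and apply Gram--Schmidt. This shows that $\det(\mathrm{Id}+\Gamma)$ equals
\[
\prod_{i=1}^k\min_c\Big\{1+\sum_{j<i}c_j^2+\theta^{-2}\Big|v_i-\sum_{j<i}c_jv_j\Big|_\circ^2\Big\}.
\]
Every factor is at least $2$, because either some $|c_j|>1$ or the hypothesis of the lemma applies.

On the other hand, $\Gamma=\Gamma_1+\Gamma_2$ according to the two terms of $|\cdot|_\circ^2$. Since $\|v_i\|_2\le B$, the matrix $\Gamma_1$ has rank at most $k_0$ and trace at most $2B^6k/\theta^2$, and $\Gamma_2$ has trace at most $2k/9$. For positive semidefinite matrices, $\det(\mathrm{Id}+\Gamma_1+\Gamma_2)\le\det(\mathrm{Id}+\Gamma_1)\det(\mathrm{Id}+\Gamma_2)$. Hence
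\[
2^k\le(1+2B^6k/\theta^2)^{k_0}\,e^{2k/9}.
\]
As $2/9<\log2$, this gives $k\le Ck_0\log(2k_0/\theta)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Given everything before a gap, the next window starts from a law within $(1-\kappa)^g\le\delta/(2N)$ of $\mu$. At a cost of $\delta/2$ in probability, we may therefore assume that the windows are independent and start from $\mu$. The first $t$ steps of a window then have density
\[
F_t(x)=\int\mu(s_1)\prod_{j=1}^tq(o_j\mid s_j)\,p(s_{j+1}\mid s_j,a_j)\,d\nu^{\otimes(t+1)}.
\]
We have $F_t\le B^t$ and $f(w)=\int_wF_t$.

By scaling, $|\Delta_\ell(x,x')|\le C2^{\eta^\star\ell}$ and $\int|\Delta_\ell(x,x')|\,dx'\le C$. Since $\mathsf P_\ell$ reproduces Taylor polynomials on each grid cell, $\sup\|\Delta_\ell F\|\le C2^{-\ell}$ for every scalar or $L^2(\nu)$-valued map $F$ with H\"older norm at most $B$. Put $\Lambda_j=\binom{j+4n}{4n}$, which bounds the number of multi-indices $\boldsymbol\ell=(\ell_1,\dots,\ell_{2t})$ with sum $|\boldsymbol\ell|\le j$.

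\underline{Bias:} Let $\Delta_{\boldsymbol\ell}$ be the tensor product of the $\Delta_{\ell_j}$. Each variable of $F_t$ occurs in one factor of the integrand, and the corresponding $\Delta_{\ell_j}$ acts on that factor alone. Integrating out $s_{t+1},\dots,s_1$ in this order, and using $\|\cdot\|_1\le\|\cdot\|_2$, we get
\[
\sup|\Delta_{\boldsymbol\ell}F_t|\le C^n2^{-|\boldsymbol\ell|}.
\]
Since $F_t$ is continuous, $F_t=\sum_{\boldsymbol\ell}\Delta_{\boldsymbol\ell}F_t$. The terms with $|\boldsymbol\ell|\le J$ add up to $\E\,\mathsf K_t(x,X_{1:t})$. The bias is thus at most
\[
C^n\sum_{j>J}\Lambda_j2^{-j}\le3C^n\Lambda_J2^{-J},
\]
because consecutive terms $\Lambda_j2^{-j}$ have ratio at most $3/4$ for $j\ge8n$.

\underline{Fluctuation:} We have $|\mathsf K_t|\le C^n\Lambda_J2^{\eta^\star J}$ and $\int|\mathsf K_t(x,x')|\,dx'\le C^n\Lambda_J$. With $F_t\le B^t$, and after enlarging $C$, this gives
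\[
\E\,\mathsf K_t(x,X_{1:t})^2\le C^n\Lambda_J^2\,2^{\eta^\star J}.
\]
By Jensen's inequality, the bounds on the range and second moment also hold for the cell average $O^t\int_w\mathsf K_t(x,X_{1:t})$. By Bernstein's inequality and the choice of $N$,
\[
O^t\,|\hat f(w)-\E\hat f(w)|\le C^n\Lambda_J2^{-J}
\]
except with probability $\delta/(2|\cZ|^{2n})$. A union bound over $\cZ^{<2n}$ completes the proof.
\end{proof}

\end{document}
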